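\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\Lc}{L^{\mathrm{cut}}}

\newtheorem{nn}{}[section]
\newtheorem{lemma}[nn]{Lemma}
\newtheorem{theorem}[nn]{Theorem}
\newtheorem{proposition}[nn]{Proposition}
\newtheorem{definition}[nn]{Definition}
\newtheorem{obs}[nn]{Observation}
\numberwithin{equation}{section}

\title{Lex-inequalities from all lattice bases: A closure that preserves polyhedrality only up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytope $S\subseteq\R^n$ and an ordered lattice basis of $\Z^n$ determine $n$ lex-inequalities, which are valid for $S\cap\Z^n$. We study the lex closure of $S$, obtained by imposing these inequalities for all lattice bases. We prove that the lex closure of every rational polytope in $\R^n$ is a polytope if and only if $n\le3$. In any dimension, the first $n-1$ lex-inequalities of all bases define a rational polytope. For every $n\ge4$ we construct a rational polytope for which the last inequality destroys polyhedrality, even if one only uses the lex-cuts, i.e., the inequalities that separate a fractional lexicographic minimum.
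\end{abstract}

\section{Introduction}

Families of cutting planes are usually compared through their closures, the sets obtained by adding all cuts of the family at once. A basic question about a closure is whether finitely many inequalities describe it. For rational polyhedra the answer is positive for Chv\'atal--Gomory cuts \cite{Sch} and for split cuts \cite{CKS}. It is also positive for cuts from lattice-free polyhedra of bounded max-facet-width \cite{ALW,Ave}, for multi-branch split cuts \cite{DGM1} and for lattice cuts \cite{DGM2}. The Chv\'atal--Gomory closure is a polytope even for an arbitrary compact convex set \cite{DDV1}. The split closure of a convex body may fail to be one, but the example in \cite{DDV2} starts from a curved set.

Conforti, De Santis, Di Summa and Rinaldi \cite{CDDR} introduced the lex-inequalities as the basis of a finite cutting plane algorithm. Given an ordered lattice basis, one rounds up the lexicographic minimum of the relaxation $S$ to an integer point of a unimodular cone containing $S\cap\Z^n$. The $n$ lex-inequalities describe, within that cone, the convex hull of this point and its lexicographic successors. The algorithm keeps the basis fixed. When the basis varies, the first lex-inequality ranges over the Chv\'atal--Gomory cuts, while the whole family is incomparable with the split cuts \cite[Section 5]{CDDR}.
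\smallskip

In this paper we ask whether the closure of a rational polytope with respect to lex-inequalities is a polytope. We show that it always is for $n\le3$, and that it need not be for any $n\ge4$. The failure is due to the last inequality alone: the first $n-1$ always give a rational polytope. The reason is that the first $n-1$ vectors of a lattice basis determine the last one, up to sign and modulo their span. In our example, one can approach a certain limiting cut only by tilting an earlier basis vector more and more. The tilt is multiplied by a second unbounded parameter, and the resulting cuts cannot be replaced by finitely many inequalities.

To our knowledge, this closure has not been studied before. Eldredge and Gupte \cite{EG} also derive relaxations from several lexicographic orders, but they use permutations of the variables and lexicographic optima of the integer set itself. The theorems of \cite{ALW,Ave,DGM1,DGM2} do not apply, because they impose all the cuts valid for each disjunction, whereas a lattice basis contributes only $n$ selected inequalities. We borrow two standard tools: the Gordan--Dickson lemma, as in \cite{Ave}, and limits of rescaled cuts, as in \cite{DDV1,Zhu}.
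\medskip

The paper is organized as follows. Section~\ref{sec:def} defines the lex closure and identifies some limits of lex-inequalities. Section~\ref{sec:pos} contains the polyhedrality results, and Section~\ref{sec:neg} the counterexample. Section~\ref{sec:comp} relates the closure to split and lift-and-project cuts. Section~\ref{sec:conc} lists some open points.

\section{Lex-inequalities and the lex closure}\label{sec:def}

Throughout, $S\subseteq\R^n$ is a nonempty rational polytope. An {\em integral function} is an affine function that takes integer values on $\Z^n$.

\subsection{A single lattice basis}

Let $c^1,\dots,c^n$ be an ordered lattice basis of $\Z^n$, and let $\bar x$ be the point of $S$ that minimizes $(c^1x,\dots,c^nx)$ lexicographically. Define
\[y_i(x):=c^ix-\ceil{\min\{c^ix':x'\in S\}},\qquad i=1,\dots,n.\]
Then $y_i>-1$ on $S$, so the cone $K:=\{x:y_1(x),\dots,y_n(x)\ge0\}$ contains $S\cap\Z^n$. Let $\kappa$ be the first index with $c^\kappa\bar x\notin\Z$, and let $\kappa:=n$ if $\bar x\in\Z^n$. Put $m_i:=\ceil{y_i(\bar x)}\ge0$ for $i\le\kappa$ and $m_i:=0$ for $i>\kappa$. The point $\bar x^\uparrow$ with $y_i(\bar x^\uparrow)=m_i$ for all $i$ is the first integer point of $K$ that does not precede $\bar x$.

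We define integral functions $g_k$ and $s_k$ by
\begin{equation}\label{eq:rec}
s_0:=0,\qquad g_k:=y_k+m_k(s_{k-1}-1),\qquad s_k:=g_1+\dots+g_k.
\end{equation}
Since $s_k=(y_k-m_k)+(m_k+1)s_{k-1}$, we have
\[g_k=(y_k-m_k)+\sum_{i<k}m_k\prod_{j=i+1}^{k-1}(m_j+1)\,(y_i-m_i).\]
Thus $g_k\ge0$ is the {\em $k$-th lex-inequality} associated with $\bar x^\uparrow$ in \cite{CDDR}. By \cite[Section 2]{CDDR}, the points of $K$ satisfying $g_1,\dots,g_n\ge0$ form the convex hull of the integer points of $K$ that do not precede $\bar x^\uparrow$. In particular, the lex-inequalities are valid for $S\cap\Z^n$. If $\bar x\notin\Z^n$, the inequality $g_\kappa\ge0$ is violated by $\bar x$ and is called the {\em lex-cut} of the basis.

For $0\le j<\kappa$, let
\begin{align*}
F_j&:=\{x\in S:g_1(x)=\dots=g_j(x)=0\},\\
R_j&:=\conv\big(F_j\cup\{x\in S:s_j(x)\ge1\}\big).
\end{align*}
Then $F_0=S$, and $F_j$ is the face of $F_{j-1}$ on which $c^jx$ is minimum. The data $y_j,m_j,g_j,F_j$ depend only on $c^1,\dots,c^j$. By \eqref{eq:rec}, $g_k=y_k-m_k$ on $F_{k-1}$, and $g_k\ge y_k$ wherever $s_{k-1}\ge1$. This gives the following.

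\begin{obs}\label{obs}
Let $k\le\kappa$. Then $g_k>-1$ on $R_{k-1}$. If $k<\kappa$, then $g_k\ge0$ on $F_{k-1}$.
\end{obs}

\subsection{All lattice bases}

\begin{definition}
For $1\le k\le n$, $L_k(S)$ is the set of points of $S$ that satisfy $g_1,\dots,g_k\ge0$ for every ordered lattice basis. The {\em lex closure} of $S$ is $L(S):=L_n(S)$. We denote by $\Lc(S)$ the set of points of $S$ that satisfy all lex-cuts.
\end{definition}

Clearly $L(S)\subseteq\Lc(S)$. Since $m_1=0$, the set $L_1(S)$ is the Chv\'atal--Gomory closure of $S$. It is a rational polytope \cite{Sch}, and every integral function that exceeds $-1$ on $S$ is nonnegative on it. In particular, the inequalities defining $K$ and the lex-inequalities of index $k>\kappa$ hold on $L_1(S)$.

Note that $\bar x$ is the lexicographic minimum of $S$ itself, as in the comparison with Chv\'atal--Gomory cuts in \cite[Section 5]{CDDR}. The algorithm of \cite{CDDR} first replaces $S$ with $S\cap K$. That step is an earlier round of cuts, and we do not make it part of the closure.

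\begin{lemma}\label{lem:limit}
Fix a lattice basis and an index $1\le j<\kappa$.
\begin{enumerate}[\upshape(i)]
\item If $j\le n-2$, then $L_{j+1}(S)\subseteq R_j$.
\item If $j=n-1$, then $\pi(L(S))\subseteq\pi(R_{n-1})$, where $\pi:=(g_1,\dots,g_{n-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\in\Z^n$ be arbitrary in case (i), and an integer combination of $c^1,\dots,c^{n-1}$ in case (ii). There is $b\in\Z^n$ such that, for every integer $N$, the vectors $c^1,\dots,c^j$ and $c_N:=Nc+b$ begin a lattice basis. In case (ii), take $b=c^n$. In case (i), choose a lattice basis $c^1,\dots,c^j,b',b,\dots$ such that $c$ is an integer combination of its first $j+1$ vectors.

The $(j+1)$-st lex-inequality of a basis beginning with $c^1,\dots,c^j,c_N$ is
\[c_Nx\ge(1-s_j(x))\ceil{\min_{x'\in F_j}c_Nx'}+s_j(x)\ceil{\min_{x'\in S}c_Nx'}.\]
Let $x\in L_{j+1}(S)$ and $\lambda:=s_j(x)\ge0$. If $\lambda\ge1$, then $x\in R_j$. Otherwise, dividing by $N$ and letting $N\to\infty$ gives
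\[cx\ge\min\{cx':x'\in(1-\lambda)F_j+\lambda S\}.\]
As $c$ varies, this shows that there are $f\in F_j$ and $p\in S$ such that $x':=(1-\lambda)f+\lambda p$ satisfies $x'=x$ in case (i), and $\pi(x')=\pi(x)$ in case (ii). In both cases $\lambda=s_j(x')=\lambda s_j(p)$. Hence $\lambda=0$ or $s_j(p)=1$, and so $x'\in R_j$.
\end{proof}

We will use the Gordan--Dickson lemma in the following form.

\begin{lemma}\label{lem:dickson}
Let $\mathcal G$ be a family of integral functions with a common lower bound on a rational polytope $P$. There is a finite $\mathcal G^*\subseteq\mathcal G$ such that every $g\in\mathcal G$ satisfies $g\ge g^*$ on $P$ for some $g^*\in\mathcal G^*$. In particular, $\{x\in P:g(x)\ge0\text{ for all }g\in\mathcal G\}$ is a rational polytope.
\end{lemma}

\begin{proof}
The vectors of values at the vertices of $P$ are bounded below and have a common denominator. Hence finitely many of them are minimal, and each of them is componentwise at least a minimal one.
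\end{proof}

\section{Polyhedrality results}\label{sec:pos}

\subsection{The first $n-1$ inequalities}

\begin{theorem}\label{thm:first}
For every $k\le n-1$, the set $L_k(S)$ is a rational polytope.
\end{theorem}

\begin{proof}
The case $k=1$ is known. Let $2\le k\le n-1$ and assume that $P:=L_{k-1}(S)$ is a rational polytope. Only bases with $\kappa\ge k$ need to be considered, and for these $s_{k-1}\ge0$ on $P$.

For each face $F$ of $S$, apply Lemma~\ref{lem:dickson} to the functions $s_{k-1}$ of the bases with $F_{k-1}=F$. This selects finitely many bases in all. Let $P'$ be the intersection of $P$ with their polytopes $R_{k-1}$. Then $P'$ is a rational polytope, and $L_k(S)\subseteq P'$ by Lemma~\ref{lem:limit}(i).

Take any basis with $\kappa\ge k$. There is a selected basis, whose data we mark with a star, such that $F^*_{k-1}=F_{k-1}$ and $s^*_{k-1}\le s_{k-1}$ on $P$. The function $y_k+m_k(s^*_{k-1}-1)$ exceeds $-1$ on $F_{k-1}$ and on $\{x\in S:s^*_{k-1}(x)\ge1\}$, hence on $R^*_{k-1}$. On $P$ it is at most $g_k$. Therefore $g_k>-1$ on $P'$ for all these bases, and Lemma~\ref{lem:dickson} completes the proof.
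\end{proof}

\subsection{Dimension at most three}

\begin{theorem}\label{thm:three}
If $n\le3$, then $L(S)$ is a rational polytope.
\end{theorem}

\begin{proof}
For $n=1$ we have $L(S)=L_1(S)$. Let $n\in\{2,3\}$, and let $P:=L_{n-1}(S)$, which is a rational polytope. Only bases with $\kappa=n$ need to be considered. For such a basis, write $s:=s_{n-1}$ and $W:=\pi^{-1}(\pi(R_{n-1}))$. This is a rational polyhedron, and it contains $L(S)$ by Lemma~\ref{lem:limit}(ii).

Every $x\in S\cap W$ has the form $x'+\lambda w$, where $x'\in R_{n-1}$ and $w$ is the integer vector with $c^iw=0$ for $i<n$ and $c^nw=1$. As $|\lambda|\le\diam S$, Observation~\ref{obs} gives $g_n(x)>-1-\diam S$. By Lemma~\ref{lem:dickson}, it is then enough to prove that
\begin{equation}\label{eq:goal}
\text{some rational polytope containing $L(S)$ lies in $W$ for all bases with $\kappa=n$.}
\end{equation}

If $n=2$, then $P$ is such a polytope. Indeed, if $\max_Sg_1\ge1$, then $\pi(R_1)=\pi(S)$. Otherwise $g_1\le0$ is a Chv\'atal--Gomory inequality, and $P\subseteq F_1$.

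Let $n=3$, and define
\[J:=\{g_1(x):x\in S,\ s(x)=1\}\cap[0,1].\]
We have $g_1,g_2\ge0$ on $P$, and $\pi(F_2)=\{0\}$. Therefore a point $x\in P$ belongs to $W$ if and only if $s(x)=0$, or $s(x)\ge1$, or $g_1(x)/s(x)\in J$. We will also use the fact that, on $S$, we have $g_1\ge0$, and $g_2>-1$ wherever $g_1\ge1$.

Suppose that \eqref{eq:goal} fails. There are countably many rational polytopes. Hence we can choose rational polytopes $P\supseteq P^1\supseteq P^2\supseteq\cdots\supseteq L(S)$ such that every rational polytope containing $L(S)$ contains $P^N$ for large $N$. For each $N$, choose a basis, whose data we index by $N$, with $P^N\not\subseteq W^N$. These properties persist for subsequences. So we may assume that, at every vertex of $P$ and of $S$, each of the sequences $g_1^N$ and $g_2^N$ is either constant, or strictly monotone and unbounded.

Let $G$ be the convex hull of the vertices of $P$ at which both sequences are constant. On $G$ the functions $g_1^N,g_2^N,s^N$ do not depend on $N$, and we omit the superscript. At every point of $P\setminus G$ we have $s^N\to\infty$. Put $G_0:=\{x\in G:0<s(x)<1\}$. Call a rational polytope $P'$ with $L(S)\subseteq P'\subseteq P$ {\em good} if each $x\in P'\cap G_0$ satisfies $g_1(x)/s(x)\in J^N$ for large $N$. Every vertex of a good polytope lies in $W^N$ for large $N$, so $P^N\subseteq P'\subseteq W^N$ for large $N$. We thus get a contradiction by finding a good polytope.

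If some $J^N$ is empty, then $P\cap W^N$ is good. If $g_1$ and $g_2$ are linearly dependent on $G$, then $g_1/s$ takes at most one value on $G_0$. Either this value lies in every $J^N$ and $P$ is good, or some $P\cap W^N$ misses $G_0$ and is good. So we assume that $g_1,g_2$ are linearly independent on $G$, and that $J^N=[\alpha_N,\beta_N]$, where each of $\alpha_N,\beta_N$ is constant or strictly monotone.

Since we can intersect two polytopes, the bounds $g_1\le\beta_Ns$ and $g_1\ge\alpha_Ns$ can be treated separately. The polytope $P\cap W^1$ ensures the first if $\beta_N$ is nondecreasing, and the second if $\alpha_N$ is nonincreasing. The two claims below settle the remaining cases.

Let $D$ be a common denominator of the vertices of $S$. If $s^N\le1$ on $S$, then $S\cap\{s^N=1\}$ is a face of $S$, and $\alpha_N,\beta_N\in\frac1D\Z$. In the remaining cases this happens only finitely often. So we may assume that $S$ has a vertex $a^N$ with $s^N(a^N)\ge1+1/D$.
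\smallskip

\noindent{\bf Claim 1:} {\em If $\beta_N$ strictly decreases to $\beta$, then $g_1^N\le\beta_Ns^N$ on $P$ for large $N$.}

\noindent We may assume $\beta_1<1$, so that $\beta_N$ is the maximum of $g_1^N$ on $S\cap\{s^N=1\}$. The inequality $g_1^N\le\beta_Ns^N$ holds on $F_1^N$. It also holds on $S\cap\{s^N\ge1\}$, as one sees by moving toward $\bar x^N$. By Lemma~\ref{lem:limit}(i), $P\subseteq R_1^N$. So if the inequality fails on $P$, there is $p^N\in S$ with $g_1^N(p^N)\ge1$ and $0<s^N(p^N)<1$.

Suppose that this happens along a subsequence. By linear programming duality, there is $\mu_N\in\R$ with
\[g_1^N\le\beta_N+\mu_N(1-s^N)\quad\text{on }S.\]
Evaluating at $p^N$ and at $a^N$ gives $1-\beta_1\le\mu_N\le D$. So we may assume $\mu_N\to\mu>0$. Where $g_1^N\ge1$ we have $s^N>0$, and therefore $g_1^N\le1+D$ on $S$. Thus, at every vertex of $S$, $g_1^N$ is constant, and $s^N$ is constant or tends to $-\infty$. It follows that $g_1^N\le\beta+\mu(1-s^N)$ on $S$ for large $N$. Then $\beta_N\le\beta$, a contradiction. This proves Claim 1.
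\smallskip

\noindent{\bf Claim 2:} {\em If $\alpha_N$ strictly increases to $\alpha$, there is a rational polytope $P'$ with $L(S)\subseteq P'\subseteq P$ such that $g_1\ge\alpha s$ on $P'\cap G_0$.}

\noindent By duality, $g_1^N+\mu_N(1-s^N)\ge\alpha_N$ on $S$ for some $\mu_N\in\R$. Evaluating at $\bar x^N$ gives $\mu_N\ge\alpha_N$. Evaluating at $a^N$ gives $\mu_N\le3D$: this is clear if $g_1^N(a^N)\le3$, and otherwise it follows from $s^N(a^N)-1>g_1^N(a^N)-2$. So we may assume $\mu_N\to\mu\ge\alpha>0$. The inequality can be written as
\begin{equation}\label{eq:line}
g_2^N\le\lambda_Ng_1^N+\rho_N\quad\text{on }S,
\end{equation}
where $\lambda_N\to\lambda:=1/\mu-1$ and $\rho_N\to\rho:=1-\alpha/\mu<1$. Note that $g_2^N\le\lambda g_1^N+\rho$ and $s^N=1$ together imply $g_1^N\ge\alpha$.

Let $S'$ be the convex hull of the vertices of $S$ at which $g_1^N$ is constant. At these vertices, $g_2^N$ is constant or tends to $-\infty$. Hence, for large $N$,
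\begin{equation}\label{eq:limline}
g_2^N\le\lambda g_1^N+\rho\quad\text{on }S'.
\end{equation}
Since $\alpha_N<\alpha$, this shows that $S'\ne S$. At a vertex outside $S'$ we have $g_1^N\to\infty$ and $g_2^N>m_2^N(g_1^N-1)-1$. By \eqref{eq:line}, the integer $m_2^N$ is at most $\lambda$ for large $N$.

Fix a large $N$ and put $u:=g_1^{N+1}-g_1^N$; from now on we omit the superscript $N$. The integral function $u$ is nonnegative on $S$, and its zero set in $S$ is $S'$. Moreover, $S'$ contains $G$ and $F_1$.

Suppose first that $m_2=\lambda$. By \eqref{eq:limline}, for a large integer $t$ the integral function $g_2-\lambda g_1-tu$ is less than $1$ on $S$. It is therefore nonpositive on $P$. On $G$ this gives $g_1\ge\mu s\ge\alpha s$, so we can take $P'=P$.

Suppose now that $m_2<\lambda$. Let $u_1c^1+u_2c^2+u_3c^3$ be the linear part of $u$. If $u_3=0$, then $u$ is a nonzero linear combination of $g_1$ and $g_2$, because $u(\bar x)=0$. This is impossible, as $u$ vanishes on $G$. So $u_3\ne0$. Let $t$ be a large positive multiple of $u_3$. Since $\gcd(1+tu_1,tu_3)=1$, the linear part of $y_1+tu$ and the vector $c^2$ begin a lattice basis, whose data we mark with a prime. As $F_1\subseteq S'$, we have
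\[F_1'=F_1,\qquad m_2'=m_2,\qquad\kappa'=3,\qquad g_1'=g_1+tu,\qquad g_2'=g_2+m_2tu.\]
For large $t$, \eqref{eq:limline} implies
\[\lambda g_1'+\rho-g_2'=(\lambda g_1+\rho-g_2)+(\lambda-m_2)tu\ge0\quad\text{on }S.\]
Hence $J'\subseteq[\alpha,1]$. Since $g_1'=g_1$ and $g_2'=g_2$ on $G$, we can take $P'=P\cap W'$. This proves Claim 2 and the theorem.
\end{proof}

\section{A closure that is not a polyhedron}\label{sec:neg}

\begin{theorem}\label{thm:main}
For every $n\ge4$, there is a rational polytope $S\subseteq\R^n$ such that no set $C$ with $L(S)\subseteq C\subseteq\Lc(S)$ is a polyhedron.
\end{theorem}

We will exhibit an inequality $\varphi\ge0$ that is valid for a face of $\Lc(S)$, and an arc in $L(S)$ which shows that this inequality cannot be lifted to the whole closure.

\subsection{The polytope}

It is convenient to replace $\Z^n$ with
\[\Lambda:=\{x\in\Z^n:x_1+\dots+x_n\text{ is odd}\}.\]
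This is only a change of coordinates: if $\sigma(x):=(x_1+\dots+x_n-1)/2$, the rational affine map $x\mapsto(x_1,\dots,x_{n-1},\sigma(x))$ sends $\Lambda$ onto $\Z^n$. In this section, integral functions are those that take integer values on $\Lambda$. They are the integer combinations of $1,x_1,\dots,x_n,\sigma$. Thus $a_0+\sum_ia_ix_i$ is integral if and only if $a_0,\dots,a_n$ all lie in $\Z$ or all lie in $\Z+\frac12$. We call the function {\em even} in the first case and {\em odd} in the second. A lattice basis corresponds to $n$ integral functions that, together with $1$, generate all integral functions.

Let $e^1,\dots,e^n$ be the unit vectors, and put
\[d:=n-1,\qquad I:=\{2,\dots,d-1\},\qquad\tau:=\frac1{15|I|},\qquad z:=\frac{14}{15}e^1+\tau\sum_{i\in I}e^i.\]
Let $T$ be the convex hull of the following points of the hyperplane $H:=\{x:x_n=0\}$:
\begin{gather*}
0,\qquad 7e^d,\qquad 121e^i\quad(i\in I),\qquad z\pm8e^2,\qquad z\pm\tau e^i\quad(i\in I),\\
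o^i:=e^i-\tfrac12e^{i+1}\quad(i\in I),\qquad q^i:=e^1-\tfrac12(e^i+\dots+e^d)\quad(2\le i\le d),\\
q:=\tfrac1{241}(243e^1-240e^d),\qquad p:=\tfrac13(e^1-242e^2-2e^d).
\end{gather*}
Our polytope is
\[S:=\conv\big(T\cup\{e^n,\ 2e^1+e^n\}\big).\]
The points $7e^d$, $e^n$, $2e^1+e^n$ and, for $i\in I$, $e^i$ and $121e^i$ belong to $S\cap\Lambda$. The origin does not belong to $\Lambda$. The point $r:=\frac12e^1$ lies in $\conv\{0,7e^d,q^d\}\subseteq T$. Finally, define
\[\varphi(x):=-x_1+14\sum_{i\in I}x_i+12x_d.\]

\begin{lemma}\label{lem:upper}
We have $\varphi\ge0$ on $\Lc(S)\cap H$.
\end{lemma}

\begin{proof}
The function $\psi:=14-15x_1-2x_d$ is nonnegative at all the points defining $T$, and it vanishes at $7e^d$. For an integer $N\ge1$, put $t:=120N$ and consider
\begin{gather*}
y_1=x_1,\qquad y_2=x_2+120(1-x_1)+tx_n,\qquad y_i=x_i\quad(3\le i\le d),\\
y_n=N\psi+\sigma+\tfrac t2x_n+C_N,
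\end{gather*}
where the integer $C_N$ is such that $\min_Sy_n\in(-1,0]$. Together with $1$, these functions generate $x_2+tx_n$ and $\sigma+\frac t2x_n$, hence $x_n$, and hence all integral functions. Inspection of the points defining $S$ shows that $\min_Sy_i\in(-1,0]$ also for $i\le d$. So $y_1,\dots,y_n$ are the functions associated with a lattice basis. The function $N\psi+\sigma+\frac t2x_n$ is at least $\sigma$ on $T$, is positive at $e^n$ and $2e^1+e^n$, and equals $3$ at $7e^d$. Therefore the sequence $C_N$ is bounded.

The face $F_1$ is spanned by $0$, $7e^d$, $e^n$ and the points $121e^i,o^i$ with $i\in I$. Minimizing $y_2,\dots,y_d$ successively on it gives $\bar x=0$. Thus $m_2=120$, and $m_i=0$ for the other indices $i\le d$. It follows that $s_d=x_1+\dots+x_d+tx_n$. Since $y_n(0)=14N+C_N-\frac12$, we have $\kappa=n$ and $m_n=14N+C_N$, and $g_n\ge0$ is a lex-cut. On $H$ we have $\psi+14(s_d-1)=\varphi$, so the cut reads
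\[N\varphi+\sigma+C_N(x_1+\dots+x_d)\ge0.\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

The coefficient of $x_n$ in these cuts is of order $N^2$, whereas the other coefficients are of order at most $N$. It remains to show that no other basis does essentially better.

\subsection{The bases that separate $r$}

\begin{lemma}\label{lem:arith}
Let $f=a_0+\sum_ia_ix_i$ be an integral function.
\begin{enumerate}[\upshape(a)]
\item If $f(0)>-1$, $f(q)>-1$, $f(7e^d)\ge0$ and $f(r)<1$, then $a_d\ge0$ and $f(e^1)\ge0$.
\item If $f$ is odd, $f>-1$ on $T$ and $f(e^1)\le0$, then $a_d<0$.
\item If $f>-1$ on $T$, then $f(r)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $f(e^1)\in\Z$, that $2f(r)=a_0+f(e^1)$, and that $f(q)>-1$ is equivalent to
\begin{equation}\label{eq:q}
243f(e^1)>2a_0+240a_d-241.
\end{equation}

(a) Suppose $a_d\le-\frac12$. Then $a_0\ge-7a_d>0$, and \eqref{eq:q} gives $f(e^1)>a_d-1$. Hence $2f(r)>-6a_d-1\ge2$, a contradiction. So $a_d\ge0$, and \eqref{eq:q} now gives $f(e^1)>-1$.

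(b) Suppose $a_d\ge\frac12$. By \eqref{eq:q}, $a_0<\frac{121}2$, and so $a_0\le\frac{119}2$. Since $f(121e^2)\ge0$, we get $a_2>-\frac12$, and so $a_2\ge\frac12$. Then
\[3f(p)=2a_0+f(e^1)-242a_2-2a_d\le119-121-1=-3,\]
a contradiction.

(c) If $f(r)<0$, then $a_d\ge0$ and $f(e^1)\ge0$ by (a). This forces $a_0=-\frac12$ and $f(e^1)=0$, contradicting (b).
\end{proof}

\begin{lemma}\label{lem:bases}
Suppose that $r$ violates a lex-inequality of some basis. Then $\kappa=n$, only the $n$-th inequality is violated, and
\begin{equation}\label{eq:form}
g_i=x_i+\sum_{2\le l<i}\gamma_{il}x_l+t_ix_n,\qquad i=1,\dots,d,
\end{equation}
for some nonnegative integers $\gamma_{il}$ and $t_i$.
\end{lemma}

\begin{proof}
Let $k$ be the first index with $g_k(r)<0$. By Lemma~\ref{lem:arith}(c), $y_k(r)\ge0$. Hence $m_k>0$, $k\le\kappa$ and $s_{k-1}(r)<1$. In particular, $0\le g_i(r)\le s_i(r)<1$ for $i<k$. Recall that every $g_i$ is nonnegative on $S\cap\Lambda$.

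Let $j\le k$ be the first index such that $g_j$ does not vanish identically on $H$.
\smallskip

\noindent{\bf Claim 1:} {\em We have $j<k$, and $g_j=x_1$ on $H$.}

\noindent Write $f=g_j=a_0+\sum_la_lx_l$. Since $T\subseteq F_{j-1}$, Observation~\ref{obs} and Lemma~\ref{lem:arith}(c) give $f(r)\ge0$. So $j<k$, and therefore $f\ge0$ on $T$. By Lemma~\ref{lem:arith}(a), the numbers $a_d$ and $f(e^1)$ are nonnegative. So is $a_0$, and $a_0+f(e^1)<2$.

The points $121e^l$ give $a_l>-\frac12$, that is $a_l\ge0$, for $l\in I$. The point $p$ gives $242a_2\le2a_0+f(e^1)<4$. Thus $a_2=0$, and $f$ is even. The points $o^l$ give $a_{l+1}\le2a_l$ for $l\in I$, so $a_2=\dots=a_d=0$. Hence $a_0$ and $f(e^1)$ are nonnegative integers with sum $1$. Since $f(q)\ge0$, we have $a_0=0$ and $f(e^1)=1$. This proves Claim 1.
\smallskip

We say that an index $i<k$ has {\em type $h$} if, on $H$, the functions $g_1,\dots,g_i$ are linear forms in $x_1,\dots,x_h$ with nonnegative integer coefficients, and $s_i$ has coefficient $1$ for $x_1$ and positive coefficients for $x_2,\dots,x_h$. By Claim 1, the index $j$ has type $1$.
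\smallskip

\noindent{\bf Claim 2:} {\em Let $i<k$ have type $h<d$. Then $i+1<k$. On $H$, the function $g_{i+1}$ is a linear form in $x_2,\dots,x_{h+1}$ with nonnegative integer coefficients, and the coefficient of $x_{h+1}$ is at most $1$.}

\noindent Write $f=g_{i+1}=a_0+\sum_la_lx_l$. We have $0\in F_i$, $s_i(q)>1$ and $s_i(q^{h+1})=1$. By Observation~\ref{obs}, $f>-1$ at these three points. Since $s_i(r)=\frac12$, we have $f(r)<\frac12$, whether or not $i+1=k$. Lemma~\ref{lem:arith}(a) gives $a_d\ge0$ and $f(e^1)\ge0$.

If $f(e^1)\ge1$, then $f(r)>0$, so $i+1<k$. But then $f(0)\ge0$ and $f(r)\ge\frac12$, a contradiction. Thus $f(e^1)=0$. The function $y_{i+1}=f-m_{i+1}(s_i-1)$ also vanishes at $e^1$, and it has the same parity and the same coefficient of $x_d$ as $f$. By Lemma~\ref{lem:arith}(b), it is even. So $a_0$ is an integer with $-1<a_0=2f(r)<1$, and hence $a_0=a_1=0$.

As $f(r)=0$, we have $i+1<k$, and therefore $f\ge0$ on $F_i$. The points $121e^l$ give $a_l\ge0$ for $l\in I$. The point $q^{h+1}$ gives $a_{h+1}+\dots+a_d\le1$. For $h<l<d$, the point $o^l$ lies in $F_i$ and gives $a_{l+1}\le2a_l$. Consequently $a_l=0$ for $h+1<l\le d$. This proves Claim 2.
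\smallskip

By Claim 2, some index $i<k$ has type $d$, and the type grows by at most one at each step. Since $k\le d+1$, this is possible only if $j=1$, $k=n$ and the type grows at every step. This gives \eqref{eq:form}, with $t_i=g_i(e^n)\ge0$.
\end{proof}

\subsection{An arc in the closure}

For $0\le\eta\le1$, put $\nu:=\tau\eta(1-\eta)$ and $\theta:=\frac{29}{15}+2\nu+\tau\eta^2$, and define
\[x^\eta:=\frac1\theta\left(z+\nu e^1+\tau\eta^2e^n\right)=\frac1\theta\Big(2\big(\tfrac{14}{15}+\nu\big)r+\tau\sum_{i\in I}e^i+\tau\eta^2e^n\Big).\]
The second expression shows that $x^\eta$ is a convex combination of $r$ and of points of $S\cap\Lambda$.

\begin{lemma}\label{lem:arc}
For every $\eta\in[0,1]$, we have $x^\eta\in L(S)$.
\end{lemma}

\begin{proof}
Every lex-inequality satisfied by $r$ is satisfied by $x^\eta$. So we only need to consider the $n$-th inequality of a basis as in Lemma~\ref{lem:bases}. Write
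\[g:=g_n,\qquad m:=m_n,\qquad y:=y_n=a_0+\sum_ia_ix_i,\qquad t:=\sum_it_i,\qquad\gamma:=\sum_{i,l}\gamma_{il}.\]
The functions $y_1,\dots,y_d$ are even by \eqref{eq:rec} and \eqref{eq:form}, so $y$ is odd. Hence $|a_2|\ge\frac12$ and $A:=\max_{i\in I}|a_i|>0$. The points $z\pm8e^2$ give $y(z)>3$, and the points $z\pm\tau e^i$ give $y(z)>\tau A-1$. Taking the average,
\begin{equation}\label{eq:margin}
y(z)>1+\tfrac12\tau A.
\end{equation}

Recall that $g=y+m(s_d-1)$. Since $0\in F_d$, we have $g(0)\ge-\frac12$. Moreover, using $y(r)\ge0$ and $y(e^n)\ge0$,
\[g(e^1)=y(e^1),\qquad\sum_{i\in I}g(e^i)=\sum_{i\in I}y(e^i)+m\gamma,\qquad2g(r)\ge-m,\qquad g(e^n)\ge m(t-1).\]
As $y(z)=\frac{14}{15}y(e^1)+\tau\sum_{i\in I}y(e^i)$ and $\nu+\tau\eta^2=\tau\eta$, we obtain from \eqref{eq:margin}
\begin{align}
\theta g(x^\eta)&=\tfrac{14}{15}\big(g(0)+g(e^1)\big)+2\nu g(r)+\tau\sum_{i\in I}g(e^i)+\tau\eta^2g(e^n)\notag\\
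&\ge\tau\Big(\frac A2+m\big(\gamma+t\eta^2-\eta\big)\Big).\label{eq:est}
\end{align}
If $\gamma\ge1$, the right-hand side is nonnegative. So assume $\gamma=0$, that is, $g_i=x_i+t_ix_n$ for all $i\le d$.

From $g(r)<0$ and $g(0)\ge-\frac12$ we get $y(e^1)=g(e^1)\le0$. By Lemma~\ref{lem:arith}(b), $a_d\le-\frac12$. Since $y(7e^d)\ge0$, it follows that $a_0\ge\frac72$, and also $a_1\le-a_0<0$.

We now use the fact that $y$ is the last function of a lattice basis. Write $y=a_0+\sum_{i\le d}a_ig_i+cx_n$. Since $x_n$ is an integer combination of $1,g_1,\dots,g_d,y$, the number $c$ is the reciprocal of an integer, and so $|c|\le1$. Evaluating at $2e^1+e^n\in S\cap\Lambda$ gives
\[0\le a_0+2a_1+\sum_{i\le d}a_it_i+c\le-a_0+At+1.\]
On the other hand, $m=a_0-g(0)\le a_0+\frac12\le2(a_0-1)$. Therefore $t\ge m/(2A)$, and \eqref{eq:est} yields
\[\theta g(x^\eta)\ge\tau\Big(\frac A2+\frac{m^2\eta^2}{2A}-m\eta\Big)=\frac{\tau(A-m\eta)^2}{2A}\ge0.\qedhere\]
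\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $C$ is a polyhedron with $L(S)\subseteq C\subseteq\Lc(S)$. Then $C$ is a polytope on which $x_n\ge0$. By Lemma~\ref{lem:upper}, $\varphi\ge0$ at the vertices of $C$ with $x_n=0$. Hence $\varphi+Mx_n\ge0$ on $C$ for some $M$. However, $x^\eta\in C$ by Lemma~\ref{lem:arc}, and since $\varphi(z)=0$,
\[\varphi(x^\eta)+Mx^\eta_n=\frac{\tau\eta}\theta\big((M+1)\eta-1\big).\]
This is negative for small $\eta>0$, a contradiction.
\end{proof}

\section{Comparison with split and lift-and-project cuts}\label{sec:comp}

Recall that a split cut for $P$ is an inequality valid for $P\cap\{s\le0\}$ and for $P\cap\{s\ge1\}$, for some integral function $s$.

\begin{proposition}
For $2\le k\le n$, the set $L_k(S)$ contains the split closure of $L_{k-1}(S)$. Hence it contains the $k$-th split closure of $S$.
\end{proposition}

\begin{proof}
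Consider a basis with $\kappa\ge k$, and let $x\in L_{k-1}(S)$. If $s_{k-1}(x)\ge1$, then $g_k(x)\ge y_k(x)\ge0$. If $s_{k-1}(x)\le0$, then $x\in F_{k-1}$. Choose an integral function $u\ge0$ on $S$ whose zero set in $S$ is $F_{k-1}$. For a large integer $t$ we have $g_k+tu>-1$ on $S$, so $g_k+tu\ge0$ on $L_1(S)$, and again $g_k(x)\ge0$. Thus $g_k\ge0$ is a split cut for $L_{k-1}(S)$. The second statement follows by induction, as Chv\'atal--Gomory cuts are split cuts.
\end{proof}

By Theorem~\ref{thm:first} and \cite{CKS}, the non-polyhedral closure of Section~\ref{sec:neg} therefore lies between a rational polytope and its split closure, which is again a rational polytope.

Although a split cut need not be implied by a single lex-cut \cite{CDDR}, the closure does capture all lift-and-project cuts.

\begin{proposition}
Let $n\ge3$ and $S\subseteq[0,1]^n$. Then $L_2(S)\subseteq\conv\{x\in S:x_i\in\{0,1\}\}$ for every $i$. Consequently, at most $n$ applications of $L_2$ produce $\conv(S\cap\Z^n)$.
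\end{proposition}

\begin{proof}
If $x_i>0$ on $S$, then $x_i=1$ on $L_1(S)$. Otherwise, apply Lemma~\ref{lem:limit}(i) with $j=1$ to a basis that begins with $e^i$. By Theorem~\ref{thm:first}, the operation can be iterated. The second statement then follows from sequential convexification: imposing $x_i\in\{0,1\}$ and taking the convex hull, for $i=1,\dots,n$ in turn, gives the integer hull \cite{BCC}.
\end{proof}

In contrast, $L_1$ needs $\Omega(n^2)$ applications for some polytopes in the unit cube \cite{RS}.

\section{Concluding remarks}\label{sec:conc}

Theorems~\ref{thm:three} and \ref{thm:main} determine the dimensions in which $L$ maps rational polytopes to polytopes. For the weaker closure $\Lc$, one dimension remains open. Theorem~\ref{thm:main} covers $n\ge4$. For $n\le2$ the set $\Lc(S)$ is a rational polytope: it is contained in $L_1(S)$, on which all lex-cuts have a common lower bound by the proof of Theorem~\ref{thm:three}. For $n=3$ our argument uses lex-inequalities that are not lex-cuts, and we do not know the answer.

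Our positive results do not bound the number of facets. They also do not say that finitely many lattice bases generate the closure, because the inequalities of Lemma~\ref{lem:limit} are obtained as limits. It would be interesting to know when finitely many bases suffice, and whether the lex closure of a rational polytope in the unit cube is always a polytope.

\end{document}
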